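\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{On the Optimal Delivery Rate of Decentralized Coded Caching with Arbitrary Cache Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized coded caching with nonuniform popularity, each user stores a random fraction of every file, and the fraction may depend on the file. Yan, Tang and Chen gave a lower bound on the average rate of XOR cooperative delivery for such placements. Their bound can miss the optimum by a factor proportional to the number of users. We give bounds that are tight, or nearly so, for any number of users as the file size grows. For every allocation, a closed-form rate is achievable, and no XOR cooperative delivery goes below $3/4$ of it. For every request vector and fixed $\varepsilon>0$, a lower bound within a factor $1-\varepsilon$ of the optimal XOR rate can be computed in polynomial time. When the fractions take at most two values other than $0$ and $1$, we find the optimal XOR rate exactly. If the requests are distinct, the factor $3/4$ and the exact rate hold against all zero-error codes, linear or not. The exact result rests on a new converse, which can exceed the permutation bound by more than $14\%$.
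\end{abstract}

\section{Introduction}

Popular content makes up much of the load on access networks, and this load peaks at predictable times. Caches at the users let a server move part of it to quiet hours. Maddah-Ali and Niesen showed that caches also create multicast opportunities, since one XOR of requested bits can serve several users \cite{MN14}. Much of this gain survives when the users fill their caches independently at random \cite{MN15}.

When some files are more popular than others, it is natural to cache different fractions of different files \cite{NM17}. Yan, Tang and Chen \cite{YTC} called this a \emph{cache allocation placement}. Their main theorem bounds from below the average rate of any \emph{XOR cooperative delivery} that follows it, and they chose the allocation by minimizing that bound. However, the rate that a given allocation really needs has remained unclear, for two reasons:
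\begin{enumerate}
\item The bound of \cite{YTC} credits each bit with the largest multicast that its own cover set allows, whether or not the other users have bits to contribute. With $K$ users it can be too small by a factor of order $K$, even after the allocation is optimized (Example \ref{ex:loose}).
\item The strongest converse we know for this model is the permutation bound \cite{Sahraei,DD}. It is met for equal fractions \cite{YMA}, and Deng and Dong \cite{DD} meet it for two active users. For a general allocation and more users, we know of no matching scheme and no constant-factor guarantee.
\end{enumerate}

In this paper we address both points. Our lower bounds hold for every file size, and our delivery rates are limits as the file size grows. For every allocation, we determine the optimal XOR rate within a factor $4/3$ in closed form (Theorem \ref{thm:main}). For every request vector, we determine it within any fixed factor larger than one in polynomial time (Theorem \ref{thm:ptas}). If the fractions take at most two values strictly between $0$ and $1$, we determine it exactly (Theorem \ref{thm:exact}). For distinct requests, a new converse (Theorem \ref{thm:chain}) extends Theorems \ref{thm:main} and \ref{thm:exact} to arbitrary zero-error codes.

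Section \ref{sec:model} describes the model and earlier work. The lower bounds are derived in Section \ref{sec:lower}. Section \ref{sec:place} treats placement and Section \ref{sec:deliver} treats delivery. Section \ref{sec:examples} compares the bounds on examples, and Section \ref{sec:end} concludes.

\textbf{Notations:} Sets of users are written in calligraphic font, and $\mathcal{K}=\{1,\dots,K\}$. We write $t^+=\max\{t,0\}$ and take $0^0=1$. Entropies are in bits.

\section{Problem Setting and Background}\label{sec:model}

\subsection{Problem Setting}

A server holds $N$ files, each made of $F$ independent uniform bits, and reaches $K$ users over an error-free shared link. An \emph{allocation} is a vector $\bm q\in[0,1]^N$ with $\sum_iq_i=M$. Each user caches a uniformly random set of $q_iF$ bits of file $i$, independently over users and files. The cached positions are known to everyone. If $q_iF$ is not an integer it is rounded down. This can only increase the lower bounds below and does not affect the limits, so we ignore it.

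User $k$ then requests file $d_k$. The requests are independent, with $\mathbb{P}(d_k=i)=p_i$. The server broadcasts $RF$ bits, where $R$ may depend on $\bm d$ and on the cached positions. Every user must recover its file without error. For a given $\bm d$ we write
\[
a_k=q_{d_k},\qquad x_k=1-a_k .
\]

A \emph{needed bit} of user $k$ is a bit of file $d_k$ that $k$ has not cached. Its \emph{cooperative set} consists of $k$ and the users that cache it. For $\cS\ni k$, the expected number of needed bits of $k$ with cooperative set $\cS$ is $F\mu_k(\cS)$, where
\[
\mu_k(\cS)=a_k^{|\cS|-1}x_k^{K-|\cS|+1}.
\]
The variance of this number is $O(F)$.

In an \emph{XOR cooperative delivery} \cite{YTC}, each transmission serves a set $\cS$ of users. It is the XOR of one needed bit of each member, and the cooperative set of each of these bits contains $\cS$. Every needed bit must be delivered to its user in this way.

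Let $R_{\rm X}(\bm d)$ be the limit, as $F\to\infty$, of the least value of $\E[R\mid\bm d]$ over such deliveries. It exists by Lemma \ref{lem:lp}. Let $R^*(\bm d)\le R_{\rm X}(\bm d)$ be the corresponding lower limit over all zero-error codes.

\subsection{Related Work}

Theorem 1 of \cite{YTC} states that every XOR cooperative delivery satisfies
\begin{equation}\label{eq:ytc}
\E[R]\ge\sum_{i=1}^Np_i\frac{1-q_i}{q_i}\left(1-(1-q_i)^K\right).
\end{equation}
For distinct requests, the acyclic bound of index coding \cite{BBJK}, applied to caching as in \cite{WTP,YMA}, gives the \emph{permutation bound}
\begin{equation}\label{eq:perm}
A(\bm d)=\max_\pi\sum_{j=1}^Kx_{\pi(j)}^{\,j},
\end{equation}
where $\pi$ runs over the orderings of the users. Bounds of this type were used for nonuniform decentralized placement in \cite{DD}. They were also used in \cite{Sahraei}, which solves the centralized problem with two files under uncoded placement. The results of \cite{NM17,Ji,Zhang} compare particular placements with the best of all placements, and do not determine the rate of a given allocation.

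We borrow several ideas. A bit may be sent to a smaller set than its cooperative set, as in \cite{HCD,WTPfinite,YTC}; see also the cross-level delivery of \cite{OG}. The sum of products in \eqref{eq:U} is known as a rate for users with unequal \emph{cache sizes} \cite{WLTL,AYG}, a model in which the caching probability depends on the user instead of the file. Lemma \ref{lem:lp} is linear programming duality for the fractional clique cover \cite{BKL}. Our sharing rules are cross-monotonic cost shares \cite{MS}, and our price chains follow the fixed-path idea of \cite{Moulin}. Other ways of strengthening the acyclic bound by submodularity appear in \cite{BKL,LS}.

\section{Lower Bounds on the Delivery Rate}\label{sec:lower}

The proof of \eqref{eq:ytc} splits the cost of a transmission equally among its receivers. We allow unequal splits.

\begin{definition}
A \emph{sharing rule} $w$ consists of numbers $w_k(\cS)\ge0$ for $k\in\cS\subseteq\mathcal{K}$, such that $w_k(\cS)$ does not increase when $\cS$ grows, and $\sum_{k\in\cS}w_k(\cS)\le1$.
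\end{definition}

Let $\bar w_k(a)$ be the mean of $w_k(\cS)$ when $\cS$ contains $k$, and contains each other user independently with probability $a$. This function is nonincreasing in $a$. The \emph{value} of $w$ is
\[
B(w)=\sum_k\sum_{\cS\ni k}\mu_k(\cS)w_k(\cS)=\sum_kx_k\bar w_k(a_k).
\]

\begin{definition}
A \emph{labeling} consists of numbers $\xi_k(\cS',\cS)\ge0$ for $k\in\cS\subseteq\cS'$, with $\sum_{\cS}\xi_k(\cS',\cS)=\mu_k(\cS')$. The \emph{load} of user $k$ on the label $\cS$ is $\sum_{\cS'}\xi_k(\cS',\cS)$. The \emph{cost} of the labeling is the sum, over all nonempty labels $\cS$, of the largest load on $\cS$.
\end{definition}

Equivalently, a labeling is a randomized rule that gives each needed bit of $k$ a subset of its cooperative set containing $k$.

\begin{lemma}\label{lem:lp}
For every $F$ and every sharing rule $w$, every XOR cooperative delivery satisfies $\E[R\mid\bm d]\ge B(w)$. Moreover, $R_{\rm X}(\bm d)$ equals both $\max_wB(w)$ and the least cost of a labeling.
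\end{lemma}

\begin{proof}
Charge $w_k(\cS')$ to each needed bit of $k$ with cooperative set $\cS'$. A transmission to $\cS$ carries total charge at most $\sum_{k\in\cS}w_k(\cS)\le1$. The expected total charge is $FB(w)$, which proves the first claim.

Given a labeling, divide the needed bits among the labels in the prescribed proportions. For each label, repeatedly send the XOR of one bit from each member that has bits left. The expected rate tends to the cost as $F\to\infty$.

Minimizing the cost is a linear program. Its dual maximizes $\sum_{k,\cS'}\mu_k(\cS')\lambda_k(\cS')$ subject to
\[
\lambda_k(\cS')\le\omega_k(\cS)\ \ (k\in\cS\subseteq\cS'),\qquad\omega_k(\cS)\ge0,\qquad\sum_{k\in\cS}\omega_k(\cS)\le1.
\]
We may take $\lambda_k(\cS')=\min_{k\in\cS\subseteq\cS'}\omega_k(\cS)$, which is a sharing rule. So the least cost equals $B(w)$ for some $w$.
\end{proof}

Lemma \ref{lem:lp} concerns XOR delivery only, and its program has exponential size. We next identify sharing rules that bound every code.

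\begin{definition}
A \emph{price chain} is a compact set $\cC\subseteq[0,1]^K$ that contains $\bm 0$ and is totally ordered coordinatewise. For a set $\cS$, let $\bm\alpha^{\cS}$ be the largest $\bm\alpha\in\cC$ with $\sum_{k\in\cS}\alpha_k\le1$. The sharing rule of $\cC$ is $w^{\cC}_k(\cS)=\alpha^{\cS}_k$.
\end{definition}

\begin{theorem}\label{thm:chain}
Suppose that the requests are distinct. For every price chain $\cC$ and every $F$, every zero-error code satisfies
\[
\E[R\mid\bm d]\ge B(w^{\cC}).
\]
\end{theorem}

\begin{proof}
Fix the cached positions. List the needed bits of all users as $b_1,\dots,b_n$, with cooperative sets $\cS_1,\dots,\cS_n$, so that $\bm\alpha^{\cS_1}\ge\dots\ge\bm\alpha^{\cS_n}$. They are different bits of the library because the requests are distinct. Set all other bits of the library to zero, and let $X$ be the broadcast. Put
\[
\delta_s=I(X;b_s\mid b_{s+1},\dots,b_n).
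\]
By the chain rule, $\sum_s\delta_s\le H(X)\le RF$.

Fix a user $k$ and an index $t$. Let $J=\{s\le t:k\in\cS_s\}$, and let $D\subseteq J$ index the bits needed by $k$. The cache of $k$ is a function of $b_{J\setminus D}$ and $b_{>t}$. Since $k$ decodes $b_D$,
\begin{equation}\label{eq:prefix}
|D|=I(X;b_D\mid b_{J\setminus D},b_{>t})\le I(X;b_J\mid b_{>t})\le\sum_{s\in J}\delta_s .
\end{equation}
For the last step, expand by the chain rule in decreasing order of $s$. The term of $b_s$ is conditioned on some of the later bits. Conditioning on all of them can only increase it, because the bits are independent.

Multiply \eqref{eq:prefix} by $\alpha_k^{\cS_t}-\alpha_k^{\cS_{t+1}}\ge0$, where $\alpha_k^{\cS_{n+1}}=0$, and sum over $t$:
\[
\sum_{s:\ b_s\text{ needed by }k}\alpha_k^{\cS_s}\le\sum_{s:\ k\in\cS_s}\alpha_k^{\cS_s}\delta_s .
\]
Now sum over $k$. The right side is at most $\sum_s\delta_s\le RF$, and the left side has expectation $FB(w^{\cC})$.
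\end{proof}

Two special chains recover the known bounds.
\begin{enumerate}
\item The chain of constant vectors gives $w_k(\cS)=1/|\cS|$, with value $\frac1K\sum_k\sum_{j=1}^Kx_k^j$. Averaging over $\bm d$ gives \eqref{eq:ytc}.
\item The indicators of the initial segments of an ordering $\pi$ give the whole share to the first member of $\cS$. The value is $\sum_jx_{\pi(j)}^j$, whose maximum over $\pi$ is \eqref{eq:perm} and whose mean over $\pi$ is the value in item 1.
\end{enumerate}
Section \ref{sec:two} uses a chain that can be strictly better than both.

We turn to a closed form. Number the users so that $a_1\le\dots\le a_K$, and define
\begin{equation}\label{eq:U}
U(\bm d)=\sum_{i=1}^K\prod_{j=1}^ix_j .
\end{equation}
Number the files so that $q_1\le\dots\le q_N$, put $Q_i=\sum_{j\le i}p_jq_j$, and define
\begin{equation}\label{eq:Ubar}
\bar U(\bm q)=\sum_{i=1}^N\frac{1-q_i}{q_i}\left[(1-Q_{i-1})^K-(1-Q_i)^K\right].
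\end{equation}
A term with $q_i=0$ is read as $Kp_i$, here and in \eqref{eq:ytc}.

The comparison of $A$ with $U$ uses the following lemma, proved in Appendix \ref{app:step}.

\begin{lemma}\label{lem:step}
Let $x\in[0,1]$ and $u,V\ge0$ satisfy $\sum_{j=1}^J(x^j-u)\le V$ for every integer $J\ge1$. Put $c=0.97$ and $\Phi(y)=\int_0^y\sqrt{(1-V/z)^+}\,dz$. Then, for every $y\ge0$,
\[
c\left[\Phi(x(1+y))-\Phi(y)\right]\le u .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
For every allocation and every $F$, every XOR cooperative delivery satisfies
\[
\E[R\mid\bm d]\ge A(\bm d)\ge\tfrac34U(\bm d),\qquad\E[R]\ge\tfrac34\bar U(\bm q).
\]
Conversely, $R_{\rm X}(\bm d)\le U(\bm d)$ and $\E[R_{\rm X}(\bm d)]\le\bar U(\bm q)$. If the requests are distinct, the bound on $\E[R\mid\bm d]$ holds for every zero-error code, so $\frac34U(\bm d)\le R^*(\bm d)\le U(\bm d)$.
\end{theorem}

\begin{proof}
The bound $\E[R\mid\bm d]\ge A$ follows from item 2 above, with Lemma \ref{lem:lp} for XOR delivery and Theorem \ref{thm:chain} for general codes. The bound $R_{\rm X}\le U$ is proved in Section \ref{sec:layer}. It remains to show that $A\ge\frac34U$ and $\E[U]=\bar U$.

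Match users $k$ to positions $j\in\{1,\dots,K+1\}$, with weights $x_k^j$. The weights do not increase with $j$, so some maximum-weight matching avoids position $K+1$, and its weight is $A$. By Egerv\'ary's duality theorem \cite{Schrijver}, there are $u_k,v_j\ge0$ with
\[
u_k+v_j\ge x_k^j,\qquad\sum_ku_k+\sum_jv_j=A .
\]
Complementary slackness gives $v_{K+1}=0$. Hence the inequalities hold for all $j\ge1$ if we put $v_j=0$ for $j>K$. With $V=\sum_jv_j$, every pair $(x_k,u_k)$ satisfies the hypothesis of Lemma \ref{lem:step}.

Let $y_{K+1}=0$ and $y_k=x_k(1+y_{k+1})$, so that $y_1=U$. Apply Lemma \ref{lem:step} with $y=y_{k+1}$ and sum over $k$:
\[
A\ge V+c\,\Phi(U).
\]
If $V=0$ or $V\ge U$, we are done. Otherwise put $s=\sqrt{1-V/U}\in(0,1)$. Evaluating the integral gives
\[
\frac AU\ge g(s)=1-s^2+c\left(s-(1-s^2)\artanh s\right).
\]
Since $g'(s)=2s(c\artanh s-1)$, the minimum is at $s=\tanh(1/c)$. Its value is $c\tanh(1/c)=0.7510\ldots>3/4$.

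To compute $\E[U]$, cut $[0,1]$ into consecutive intervals of lengths $p_1,\dots,p_N$. Let $q(s)=q_i$ on the $i$th interval, and let $Q(s)=\int_0^sq$. Generate the requests from independent uniform points $s_1,\dots,s_K$. Before renumbering the users, $U=\sum_kx_k\prod_{j:s_j<s_k}x_j$ almost surely. Therefore
\begin{equation}\label{eq:integral}
\E[U]=K\int_0^1(1-q(s))(1-Q(s))^{K-1}\,ds .
\end{equation}
Integrating over each interval gives \eqref{eq:Ubar}.
\end{proof}

The number $\frac34\bar U$ alone need not exceed \eqref{eq:ytc}, which is already tight for equal fractions. The intermediate bound $\E[A]$ is at least as large as both.

\section{A Placement Strategy}\label{sec:place}

Theorem \ref{thm:main} suggests minimizing $\bar U$ in place of \eqref{eq:ytc}. This is a convex problem, and its solution comes with a guarantee.

\begin{corollary}
The function $\bar U$ is convex on $[0,1]^N$. If $\bm q^\circ$ minimizes it subject to $\sum_iq_i=M$, then $\E[R_{\rm X}]$ under $\bm q^\circ$ is at most $4/3$ times $\E[R_{\rm X}]$ under any other allocation.
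\end{corollary}

\begin{proof}
By \eqref{eq:integral},
\[
\bar U=K\int_0^1(1-Q(s))^{K-1}\,ds-1+(1-Q(1))^K .
\]
Here $Q(s)=\min\{\sum_it_iq_i:0\le t_i\le p_i,\ \sum_it_i=s\}$ is concave in $\bm q$, and this expression does not depend on how the files are numbered. Thus $1-Q(s)$ is nonnegative and convex, and so are its powers. For any allocation $\bm q$, Theorem \ref{thm:main} bounds the rate under $\bm q^\circ$ by $\bar U(\bm q^\circ)\le\bar U(\bm q)$, which is at most $4/3$ times the rate under $\bm q$.
\end{proof}

\section{Delivery Strategies}\label{sec:deliver}

By Lemma \ref{lem:lp}, a delivery strategy can be specified by a labeling.

\subsection{Layered Delivery for Any Allocation}\label{sec:layer}

Let $a_1\le\dots\le a_K$. Label a needed bit of user $k$ in three steps.
\begin{enumerate}
\item Scan $j=1,\dots,k-1$. If user $j$ caches the bit, stop with probability $a_j/a_k$. Let $i$ be the stopping index, with $i=k$ if the scan never stops.
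\item Keep each user $j>i$ that caches the bit, independently with probability $a_i/a_k$.
\item Use the label formed by $i$, $k$ and the kept users.
\end{enumerate}
If $a_k=0$, nobody caches the bit and no ratio is evaluated.

The scan stops at a user $j$ that it reaches with probability $a_j$. Each later user other than $k$ is then kept with probability $a_i$. So the load of $k$ on a label $\cS\ni k$ with $\min\cS=i$ is
\[
x_k\Big(\prod_{j<i}x_j\Big)a_i^{|\cS|-1}x_i^{K-i-|\cS|+1},
\]
both for $k>i$ and for $k=i$. Since $x_k\le x_i$, user $i$ has the largest load. By the binomial theorem, the labels with minimum $i$ cost $\prod_{j\le i}x_j$ in total. The labeling therefore costs $U$, which completes the proof of Theorem \ref{thm:main}.

\subsection{Optimal Delivery for Two Caching Levels}\label{sec:two}

Suppose that every $a_k$ lies in $\{0,a,a',1\}$, where $0<a<a'<1$, and write $x=1-a$ and $x'=1-a'$. Let $\cL$ be the set of $\ell$ users with fraction $a$, and $\cH$ the set of $h$ users with fraction $a'$. Let $n_0$ users have fraction $0$. For $1\le s\le h$, define
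\[
c_s=(1-x^\ell)\binom{h-1}{s-1}a^{s-1}x^{h-s+1},\qquad
c'_s=(1-x'^{\,\ell})\binom{h-1}{s-1}a'^{\,s-1}x'^{\,h-s+1}.
\]

\begin{theorem}\label{thm:exact}
For any such request vector,
\begin{equation}\label{eq:exact}
R_{\rm X}(\bm d)=n_0+\sum_{j=1}^{\ell}x^j+\sum_{j=\ell+1}^{\ell+h}x'^{\,j}
+h\max_{0\le\alpha\le1}\sum_{s=1}^h(c'_s-c_s)\min\Big\{\alpha,\frac1s\Big\}.
\end{equation}
The maximum is attained in $\{0,1,\frac12,\dots,\frac1h\}$. If the requests are distinct, then $R^*(\bm d)=R_{\rm X}(\bm d)$.
\end{theorem}

\begin{proof}
Assume $\ell,h\ge1$. If one class is empty, the argument is the same with that class omitted. For $\cS\subseteq\cL\cup\cH$ meeting $\cL$, put
\[
y_{\cS}=a^{|\cS|-1}x^{\ell+h-|\cS|+1}.
\]
For each $k\in\cS\cap\cL$, this is the $\mu_k$-mass of the cooperative sets whose intersection with $\cL\cup\cH$ is $\cS$. The $y_{\cS}$ sum to $\sum_{j=1}^\ell x^j$. Those with $|\cS\cap\cH|=s$ and containing a given member of $\cH$ sum to $c_s$. For that member, $c'_s$ is the mass of its own cooperative sets that meet $\cL$ and have $s$ members in $\cH$.

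\emph{Converse.} Fix $\alpha$. Form a price chain by starting at $\bm 0$ and raising, in turn,
\begin{enumerate}
\item the common price of $\cH$ to $\alpha$;
\item the common price of $\cL$ to $1$;
\item the common price of $\cH$ to $1$;
\item the common price of the users with fraction $0$ to $1$.
\end{enumerate}
The users with fraction $0$ have singleton cooperative sets and contribute $n_0$ to $B(w^{\cC})$.

Consider a set with $r$ members in $\cL$ and $s$ members in $\cH$. If $r=0$, each member in $\cH$ has share $1/s$. These shares contribute $x'^{\,\ell}\sum_{j=1}^hx'^{\,j}$. If $r\ge1$, each member in $\cH$ has share $\min\{\alpha,1/s\}$, and the members in $\cL$ divide the rest of the unit equally. The two classes then contribute, respectively,
\[
h\sum_sc'_s\min\{\alpha,1/s\}\qquad\text{and}\qquad\sum_{j=1}^\ell x^j-h\sum_sc_s\min\{\alpha,1/s\}.
\]
The total is the expression in \eqref{eq:exact} at $\alpha$. Lemma \ref{lem:lp} gives the converse for XOR delivery, and Theorem \ref{thm:chain} gives it for all codes when the requests are distinct.

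\emph{Achievability.} Serve the users with fraction $0$ separately, and intersect all other cooperative sets with $\cL\cup\cH$. Each user in $\cL$ labels a bit by this intersection, so its load on $\cS$ is $y_{\cS}$. We fit as much as possible of the needs of $\cH$ under these loads.

Let $P_t=\sum_{s\le t}(c'_s-c_s)$, with $P_0=0$, and let $e_s=P_s^+-P_{s-1}^+$. The ratio $c'_s/c_s$ increases with $s$, so once $P_t$ is positive it keeps increasing. Hence $0\le e_s\le c'_s$, and
\begin{equation}\label{eq:dominate}
\sum_{s\le t}(c'_s-e_s)=\sum_{s\le t}c_s+P_t-P_t^+\le\sum_{s\le t}c_s\qquad(1\le t\le h).
\end{equation}

Fix $k\in\cH$, and consider its bits whose cooperative sets meet $\cL$. The $\cL$-part and the $\cH$-part of such a set are independent. Each is uniform given its size, subject to the $\cH$-part containing $k$. The size $s$ of the $\cH$-part has masses $c'_s$. The size $r$ of the $\cL$-part is binomial with parameters $(\ell,a')$, conditioned to be positive. The measure $(y_{\cS})_{\cS\ni k}$ has the same form, with $c_s$ and $a$ in place of $c'_s$ and $a'$.

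Set aside a random fraction $e_s/c'_s$ of the bits of size $s$. Shrink the two parts of each remaining bit independently, as follows.
\begin{itemize}
\item By \eqref{eq:dominate}, matching quantiles assigns a new size at most $s$, in such a way that each new size $t$ receives mass at most $c_t$. Take a uniform subset of the $\cH$-part that has the new size and contains $k$.
\item The likelihood ratio between the two conditioned binomial laws is increasing in $r$. So matching quantiles assigns a new size between $1$ and $r$ whose law is the one with parameter $a$. Take a uniform subset of the $\cL$-part of that size.
\end{itemize}
Label the bit by the union of the two subsets. The parts remain independent and uniform given their sizes, so the load of $k$ on each $\cS$ is at most $y_{\cS}$. The labels meeting $\cL$ therefore cost $\sum_{j=1}^\ell x^j$.

Label the bits set aside, and the bits whose cooperative sets miss $\cL$, by their $\cH$-parts. All members of such a label have equal loads on it. These labels cost
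\[
x'^{\,\ell}\sum_{j=1}^hx'^{\,j}+h\sum_{s=1}^h\frac{e_s}{s}.
\]
If no $P_t$ is positive, the last sum is zero and we take $\alpha=0$. Otherwise let $t$ be the first index with $P_t>0$. Then $e_s=0$ for $s<t$, $e_t=P_t$, and $e_s=c'_s-c_s$ for $s>t$. So
\[
\sum_s\frac{e_s}{s}=\sum_s(c'_s-c_s)\min\Big\{\frac1t,\frac1s\Big\},
\]
and the total cost is the expression in \eqref{eq:exact} at $\alpha=1/t$.
\end{proof}

If all $q_i$ lie in $\{0,a,a',1\}$, the counts $(n_0,\ell,h)$ are multinomial. Averaging \eqref{eq:exact} over them gives the optimal average XOR rate exactly.

\subsection{Approaching the Optimum for Any Allocation}

For more levels we have no exact formula. However, the exponential program of Lemma \ref{lem:lp} can be replaced by a polynomial one at an arbitrarily small loss. The proof is in Appendix \ref{app:ptas}.

\begin{theorem}\label{thm:ptas}
Fix an integer $m\ge8$. Given rational $a_1,\dots,a_K$, one can compute in polynomial time a number $L_m$ such that
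\[
\Big(1-\frac7m\Big)R_{\rm X}(\bm d)\le L_m\le R_{\rm X}(\bm d).
\]
The computation solves one linear program with $(K+1)^{O(m^2\log m)}$ variables and constraints. For every $F$, every XOR cooperative delivery satisfies $\E[R\mid\bm d]\ge L_m$.
\end{theorem}

\section{Numerical Examples}\label{sec:examples}

\begin{example}[The bound \eqref{eq:ytc}]\label{ex:loose}
Let $K\ge4$, $N=K+1$ and $M=1+K/2$. One file has probability $1-1/K$, and each of the $K$ rare files has probability $1/K^2$. Caching the first file completely and half of every rare file makes \eqref{eq:ytc} at most $1/K$.

Under any allocation, the mean cached fraction of the rare files is at most $M/K\le3/4$. With probability at least $1-1/e$, some user requests a rare file, and the first such request is uniform over the rare files. The uncached part of that file must be delivered. So $\E[R]\ge(1-1/e)/4>0.15$ for every allocation, and the minimum of \eqref{eq:ytc} is too small by a factor of at least $0.15K$.
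\end{example}

\begin{example}[The permutation bound]
Take distinct requests with $\ell=1$, $h=3$, $a=1/4$ and $a'=1/2$. Then $(c'_s-c_s)_s=(-11,14,13)/256$, and the best price is $\alpha=1/2$. Theorem \ref{thm:exact} gives $R^*=643/512$, while $A=640/512$.

The gap can be much larger. Fix $\ell,a,a'$ and let $h\to\infty$, with $\alpha=1/(a'h)$ in \eqref{eq:exact}. The law of large numbers gives
\[
\liminf R^*\ge\frac{x'}{a'}+x(1-x^\ell)\Big(\frac1a-\frac1{a'}\Big).
\]
The sequence $x^j-x'^{\,j}$ is unimodal, so some best ordering puts $\cL$ in consecutive positions. Hence
\[
A\le\frac{x'}{a'}+\max_{t\ge0}\sum_{j=t+1}^{t+\ell}(x^j-x'^{\,j}).
\]
Now take $a'=3/(2\ell)$ and $a=a'/4$, and let $\ell\to\infty$. After multiplication by $a'$, the two right sides tend to
\[
1+3(1-e^{-3/8})=1.938\ldots
\]
and
\[
1+\max_{t\ge0}\left[4(1-e^{-3/8})e^{-t/4}-(1-e^{-3/2})e^{-t}\right]=1.692\ldots,
\]
respectively. So $R^*/A$ can exceed $1.14$.
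\end{example}

\begin{example}[The constant $3/4$]
Take $\ell=1$ and $x=a'=1/\sqrt2$. Then $P_h=a'x'-ax=0$, so no $P_t$ is positive and $\alpha=0$ is optimal. As $h\to\infty$, we get $U\to1$ and $R_{\rm X}\to x+x'^{\,2}/a'=2\sqrt2-2$. Thus $3/4$ in Theorem \ref{thm:main} cannot be replaced by $0.83$.
\end{example}

\section{Conclusions}\label{sec:end}

For large files, we determined the optimal rate of XOR cooperative delivery under a cache allocation placement. The answer is within a factor $4/3$ in closed form, within any fixed accuracy in polynomial time for each request vector, and exact for two levels other than $0$ and $1$. For distinct requests, the first and the last of these results hold against all zero-error codes.

We have not found an exact formula for three or more intermediate levels, and we do not know whether price chains attain the optimum there. When requests repeat, codes outside the XOR cooperative family can do better \cite{YMA}. Theorem \ref{thm:chain} then still applies to any set of users with distinct requests, but we do not claim that it is tight.

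\appendices

\section{Proof of Lemma \ref{lem:step}}\label{app:step}

Put $y'=x(1+y)$. If $y<V$, replacing $y$ by $V$ leaves $\Phi(y)=0$ and does not decrease $y'$. If $y'\le y$, there is nothing to prove. So assume $V\le y<y'$, which implies $x>0$. If $x=1$, letting $J\to\infty$ gives $u\ge1=y'-y$, and the claim follows. We may therefore assume $0<x<1$.

Define
\[
a=1-x,\qquad\Delta=y'-y=x-ay,\qquad z=\frac{y+y'}2,\qquad\sigma=1-\frac Vz\in(0,1].
\]
The integrand of $\Phi$ is concave on $(V,\infty)$, so $\Phi(y')-\Phi(y)\le\Delta\sqrt\sigma$. It suffices to show that $u\ge c\Delta\sqrt\sigma$.

\emph{Case $\sigma\ge x$.} Here $a\ge1-\sigma$, and the hypothesis with $J=1$ gives
\[
u\ge x-V=\Delta+ay-(1-\sigma)z\ge\Delta-(1-\sigma)(z-y)=\Delta\frac{1+\sigma}2\ge\Delta\sqrt\sigma .
\]

\emph{Case $\sigma<x$.} Write $\sigma=x^J(1-\lambda a)$ with an integer $J\ge1$ and $\lambda\in[0,1)$. Combine the hypotheses for $J$ and $J+1$ with weights $1-\lambda$ and $\lambda$:
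\begin{equation}\label{eq:mix}
(J+\lambda)u\ge\sum_{j=1}^Jx^j+\lambda x^{J+1}-V=(1-\sigma)\Big(\frac xa-z\Big)=(1-\sigma)\,\Delta\,\frac{1+x}{2a}.
\end{equation}
Put $x=e^{-\tau}$ and $\sigma=e^{-\tau t}$, so that $t>1$. Hoeffding's lemma \cite{Hoeffding} for a Bernoulli variable states that $\ln(1-\lambda+\lambda e^{-\tau})\le-\lambda\tau+\tau^2/8$. Hence
\[
J+\lambda\le t+\tau/8\le t(1+\tau/8).
\]
We also have
\[
1-\sigma=2\sqrt\sigma\sinh\frac{\tau t}2\ge2t\sqrt\sigma\sinh\frac\tau2,\qquad\frac{1+x}{2a}=\frac12\coth\frac\tau2 .
\]
Substituting these in \eqref{eq:mix},
\[
u\ge\Delta\sqrt\sigma\,\frac{\cosh(\tau/2)}{1+\tau/8}\ge\Delta\sqrt\sigma\,\frac{1+\tau^2/8}{1+\tau/8}\ge0.97\,\Delta\sqrt\sigma .
\]
The last step is equivalent to $\tau^2-0.97\tau+0.24\ge0$, and this quadratic has negative discriminant. \hfill$\square$

\section{Proof of Theorem \ref{thm:ptas}}\label{app:ptas}

We use geometric rounding and the shifting technique of \cite{HM}. The case $U=0$ is trivial, so assume $U>0$. Write $R_{\rm X}(\cM)$ for the optimal XOR rate when only the users in $\cM$ are served.

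\emph{Step 1: Removing the extreme scales.} Put $a_0=1/(1+2U)$, and suppose that $n$ users have $a_k\le a_0$. By \eqref{eq:U},
\[
U\ge\sum_{j=1}^n(1-a_0)^j=2U\left(1-(1-a_0)^n\right).
\]
So $(1-a_0)^n\ge1/2$, and the same inequality then gives $n\le2U$.

Consequently, one of the $m$ intervals $(a_0m^{-2i-2},a_0m^{-2i}]$, $0\le i<m$, contains $a_k$ for at most $2U/m$ users. Call this interval $(b/m^2,b]$, and define
\[
\cZ=\{k:a_k\le b/m^2\},\qquad\cM=\{k:a_k>b,\ x_k>a_kU/m\}.
\]
Serve $\cZ$ and the users in the chosen interval without coding. The other users outside $\cM$ have $x_k/a_k\le U/m$. By Section \ref{sec:layer}, they can be served together at rate at most $U/m$. Therefore
\begin{equation}\label{eq:split}
R_{\rm X}\le R_{\rm X}(\cM)+|\cZ|+3U/m .
\end{equation}

\emph{Step 2: Rounding.} For $k\in\cM$,
\[
\frac{m^{-2m}}{1+2U}<a_k\le\min\Big\{1,\frac mU\Big\},\qquad\frac U{m+U}<x_k\le\min\{1,U\}.
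\]
The ratios of the endpoints are at most $3m^{2m+1}$ and $m+1$, respectively. Round $a_k$ down to $\hat a_k$ and $x_k$ up to $\hat x_k$, both integer powers of $1-1/m$. Both rounded values are monotone functions of $a_k$. So the pairs $(\hat a_k,\hat x_k)$ divide $\cM$ into $G=O(m^2\log m)$ classes. Let
\[
\hat R=\max_w\sum_{k\in\cM}\hat x_k\bar w_k(\hat a_k),
\]
where $w$ runs over the sharing rules on $\cM$. Lemma \ref{lem:lp} gives $\hat R\ge R_{\rm X}(\cM)$.

Averaging $w$ over the permutations that preserve the classes keeps it feasible and keeps its objective value. We may thus assume that $w_k(\cS)$ depends only on the class of $k$ and on the number of members of $\cS$ in each class. Monotonicity need only be imposed for the addition of one user. So $\hat R$ is the value of a linear program with at most $G(K+1)^G$ variables and $O(G^2(K+1)^G)$ constraints. For fixed $m$, its coefficients have polynomial length.

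Set $L_m=(1-3/m)(\hat R+|\cZ|)$. By \eqref{eq:split} and $U\le\frac43R_{\rm X}$,
\[
L_m\ge(1-3/m)(1-4/m)R_{\rm X}\ge(1-7/m)R_{\rm X}.
\]

\emph{Step 3: A sharing rule of value at least $L_m$.} Let $w$ attain $\hat R$, and put $\theta=1-2/m$ and $\eta=b/m$. Given $\cS\subseteq\mathcal{K}$, let $\cS'$ retain each member of $\cS\cap\cM$ with probability $\theta$. Let $\cP$ contain each member of $\cM$ with probability $\eta$. All these choices are independent. For $k\in\cS\cap\cM$, define
\[
w'_k(\cS)=\E\left[\bm 1\{k\in\cS'\}\,w_k(\cS'\cup\cP)\right].
\]
These shares are nonincreasing in $\cS$ and sum to at most $1$. They also satisfy $w'_k(\cS)\le\bar w_k(\eta)$, and
\begin{equation}\label{eq:budget}
\eta\sum_{k\in\cM}\bar w_k(\eta)=\E\sum_{k\in\cP}w_k(\cP)\le1 .
\end{equation}
For $k\in\cS\cap\cZ$, define
\[
w'_k(\cS)=\bm 1\{\cS\cap\cZ=\{k\}\}\Big(1-\sum_{j\in\cS\cap\cM}\bar w_j(\eta)\Big)^+,
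\]
and give all remaining users share $0$. These shares are again nonincreasing in $\cS$. The members of $\cM$ take at most $\min\{1,\sum_{j\in\cS\cap\cM}\bar w_j(\eta)\}$ in total, so $w'$ is a sharing rule on $\mathcal{K}$.

Let $k\in\cM$. For a random cooperative set $\cS$ of $k$, the other members of $\cM$ lie in $\cS'\cup\cP$ independently, each with the same probability. This probability is at most
\[
\theta a_k+\eta\le(1-1/m)a_k\le\hat a_k .
\]
Hence
\[
x_k\bar w'_k(a_k)\ge(1-1/m)\,\theta\,\hat x_k\bar w_k(\hat a_k)\ge(1-3/m)\,\hat x_k\bar w_k(\hat a_k).
\]
Let $k\in\cZ$. Then $a_k/\eta\le1/m$ and $|\cZ|a_k\le2Ua_0/m^2\le1/m^2$. By independence and \eqref{eq:budget},
\[
x_k\bar w'_k(a_k)\ge x_k^{|\cZ|}\Big(1-\frac{a_k}{\eta}\Big)\ge\Big(1-\frac1{m^2}\Big)\Big(1-\frac1m\Big)\ge1-\frac3m .
\]
Summing over $k$ gives $B(w')\ge L_m$. By Lemma \ref{lem:lp}, $\E[R\mid\bm d]\ge L_m$ for every XOR cooperative delivery and every $F$. In particular $L_m\le R_{\rm X}$. \hfill$\square$

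\end{document}
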